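# Iterated Tikhonov with Self-Concordant Losses: A Short Proof and the Exact Range of the Fast Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beugnot, Mairal and Rudi [1] state that $t$ steps of iterated Tikhonov regularization with a generalized self-concordant loss have excess risk $O(\lambda^{2s}+\mathsf{df}_\lambda/n)$, where $s=\min\{r+1/2,t\}$ and $r$ is the source exponent. We give a short proof of this bound, and of the resulting learning rate, for all such losses when $s\le2$ and for quadratic losses for every $s$. The proof compares the estimator with an explicit deterministic sequence through one energy inequality. The restriction on $s$ cannot be removed: for every pair $(r,t)$ with $s>2$, the published statement is false, already for well-specified logistic regression.

## 1 Introduction

Let $z_i=(x_i,y_i)$, $1\le i\le n$, be independent samples from a distribution $\rho$, and let $\mathcal H$ be a separable Hilbert space of predictors. Given a loss $\ell_z(\theta)=\ell(y,\theta(x))$, the expected and empirical risks are
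$$L(\theta)=\mathbb E\,\ell_z(\theta),\qquad \hat L(\theta)=\frac1n\sum_{i=1}^n\ell_{z_i}(\theta).$$
We study high-probability bounds on the excess risk $L(\hat\theta)-L(\theta^\star)$ of a regularized estimator, where $\theta^\star$ minimizes $L$.

Tikhonov regularization with parameter $\lambda$ saturates: its squared bias does not fall below order $\lambda^2$, however smooth $\theta^\star\neq0$ is. For least squares, iterating it $t$ times lowers this barrier to $\lambda^{2t}$. The main theorem of [1] asserts the same for all generalized self-concordant (GSC) losses, a class that includes the logistic loss. More precisely, it asserts that for small $\lambda$, and $n$ above a threshold depending on $\lambda$, with probability at least $1-2\delta$,
$$L(\hat\theta_t)-L(\theta^\star)\le C_{\rm bias}\,\lambda^{2s}+C_{\rm var}\,\frac{\mathsf{df}_\lambda}{n},\qquad s=\min\{r+1/2,\,t\}.\tag{1}$$
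When $t\ge r+1/2$ and the capacity exponent is $\alpha$, it concludes that
$$\lambda\propto n^{-\frac{\alpha}{1+\alpha(2r+1)}}\quad\text{gives}\quad L(\hat\theta_t)-L(\theta^\star)=O\Big(n^{-\frac{\alpha(2r+1)}{1+\alpha(2r+1)}}\Big).\tag{2}$$

We do not prove this statement in full, because part of it is false. Theorem 1 proves it whenever $r\le3/2$ or $t\le2$, and for all $r,t$ when the loss is quadratic. Theorem 2 refutes it for every remaining pair $(r,t)$ and every $\alpha>1$. Both theorems follow from the same comparison argument, whose only external inputs are Bernstein's inequalities for vectors and for operators.

## 2 Background and Preliminaries

### 2.1 Definitions: Estimator and Loss

**Definition 1 (Iterated Tikhonov).** For $\lambda>0$, set $\hat\theta_0=0$ and
$$\hat\theta_k=\arg\min_{\theta\in\mathcal H}\Big\{\hat L(\theta)+\frac\lambda2\|\theta-\hat\theta_{k-1}\|^2\Big\},\qquad k\ge1.$$

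The assumptions are those of [1, 2].

**Assumption 1 (Generalized self-concordance).** Each $\ell_z$ is convex and three times differentiable, and there is a set $\phi(z)\subset\mathcal H$ such that, for all $\theta,h,h'\in\mathcal H$,
$$|\nabla^3\ell_z(\theta)[h,h',h']|\le\sup_{g\in\phi(z)}|g\cdot h|\ \nabla^2\ell_z(\theta)[h',h'].$$

**Assumption 2 (Boundedness).** On a set of $z$ of full measure, $\sup_{g\in\phi(z)}\|g\|\le R$, and $|\ell_z(0)|$, $\|\nabla\ell_z(0)\|$ and $\operatorname{Tr}\nabla^2\ell_z(0)$ are bounded. All suprema over $z$ are taken on this set.

**Assumption 3 (Minimizer).** $L$ attains its infimum at some $\theta^\star\in\mathcal H$.

**Remark 1.** Assumption 1 is the definition of [2], which [1] follows. The formula printed in [1] has $|g\cdot h'|$ in place of $|g\cdot h|$. Read literally, it forces the third derivative to vanish, as one sees by scaling $h$. One may then take $R=0$, and Theorem 1 gives (1) and (2) without any restriction.

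Write $H=\nabla^2L(\theta^\star)$ and $H_\lambda=H+\lambda I$. The degrees of freedom and the inverse Dikin radius are
$$\mathsf{df}_\lambda=\mathbb E\|H_\lambda^{-1/2}\nabla\ell_z(\theta^\star)\|^2,\qquad \kappa_\lambda=\sup_z\sup_{g\in\phi(z)}\|H_\lambda^{-1/2}g\|\le\frac R{\sqrt\lambda}.$$
The function $\lambda\mapsto\mathsf{df}_\lambda$ is nonincreasing. We take it to be positive, as is implicit in [1], whose sample threshold divides by it.

### 2.2 Source and Capacity Conditions

**Assumption 4 (Source).** $\theta^\star=H^rv$ for some $r>0$ and $v\in\mathcal H$.

**Assumption 5 (Capacity).** For some $\alpha>1$ and $S_-,S_+>0$, we have $S_-\lambda^{-1/\alpha}\le\mathsf{df}_\lambda\le S_+\lambda^{-1/\alpha}$ for all $\lambda\in(0,1]$.

### 2.3 Previous Results

**Tikhonov with GSC losses.** The comparison of Hessians at nearby points for this class of losses goes back to Bach [3]. Marteau-Ferey, Ostrovskii, Bach and Rudi [2] settled the case $t=1$. We borrow two of their ideas: localization by the Dikin radius, and concentration of the gradient at a deterministic regularized point.

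**Iterated Tikhonov with GSC losses.** The only argument for $t\ge2$ that we know is that of [1]. Later work on density ratio estimation [4] invokes its conclusion. That argument introduces a second random proximal sequence and runs separate recursions for the bias and the variance. It compares powers of the empirical and expected Hessians in three regimes of $r$, and controls the prefactors by two more inductions.

Its recursions rely on Lemma 1 of [1], whose proof has a gap. From an inequality $P\succeq cQ$ between two regularized Hessians, the proof infers $\langle A^2Ph,h\rangle\ge c\langle QAh,Ah\rangle$ for an operator $A$ commuting with $Q$. This step would be justified if $A$ also commuted with $P$. That is the case for quadratic losses, but not in general.

**Linearization and stability.** Comparing iterated Tikhonov with the iterates of a linearized problem is an idea of Scherzer [5], in deterministic inverse problems. The stability of the proximal point method under errors is due to Rockafellar [6], and our energy inequality is the usual one for implicit Euler schemes. Treating sampling as a gradient error is the viewpoint of Stankewitz, Mücke and Rosasco [7].

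## 3 Main Result

Fix $t\ge1$ and $\delta\in(0,1]$. With the convention $1/0=\infty$, define
$$B=\max\Big\{1,\ \sup_z\operatorname{Tr}\nabla^2\ell_z(\theta^\star),\ \sup_z\frac{\|\nabla\ell_z(\theta^\star)\|^2}{\mathsf{df}_1}\Big\},\qquad c_0=\min\Big\{\frac1{24R},\sqrt{\frac{\mathsf{df}_1}B}\Big\},$$
$$\Lambda=\log\frac{2t}\delta,\qquad N(\lambda)=\max\Big\{\frac{10B}\lambda\log\frac{14tB}{\lambda\delta},\ (168\,t\kappa_\lambda)^2\,\mathsf{df}_\lambda\,\Lambda\Big\}.$$

**Theorem 1 (Rates of iterated Tikhonov).** *Let Assumptions 1–4 hold. Put $s=\min\{r+1/2,t\}$ and*
$$\bar s=\min\{s,2\}\ \text{ if }R>0,\qquad \bar s=s\ \text{ if }R=0.$$
*For $\lambda\in(0,\lambda_0]$ and $n\ge N(\lambda)$, with probability at least $1-2\delta$,*
$$L(\hat\theta_t)-L(\theta^\star)\le C_{\rm bias}\,\lambda^{2\bar s}+C_{\rm var}\,\frac{\mathsf{df}_\lambda}n.\tag{3}$$
*If Assumption 5 also holds and $\lambda=Kn^{-\alpha/(1+2\alpha\bar s)}$ for a fixed $K>0$, then for all large $n$, with probability at least $1-2\delta$,*
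$$L(\hat\theta_t)-L(\theta^\star)\le\big(C_{\rm bias}K^{2\bar s}+C_{\rm var}S_+K^{-1/\alpha}\big)\,n^{-\frac{2\alpha\bar s}{1+2\alpha\bar s}}.\tag{4}$$
*With $V=(2B)^r\|v\|$ and $W=V+12tRV^2$, the constants are*
$$C_{\rm bias}=2W^2,\qquad C_{\rm var}=3528\,t^2\Lambda,\qquad\lambda_0=\min\big\{1,(c_0/W)^{1/\min\{r,1/2\}}\big\}.$$

**Rates.** Whenever $\bar s=s$, the theorem gives (1) and (2), up to the values of the constants. In particular, two steps extend the range of the rate (2) from $r\le1/2$ to $r\le3/2$.

**Sample size.** Up to constants, the first term of $N(\lambda)$ is condition $\mathsf H_1$ of [1] and the second is $\mathsf H_4$. (The Dikin radius is printed to the first power in $\mathsf H_4$, but the derivation given there yields its square, as here.) The additional conditions $\mathsf H_{1b}$ and $\mathsf H_2$ that [1] imposes for $r>1/2$ are not needed.

**Influence of $t$.** The constants grow polynomially in $t$. The bias constant of [1] contains a factor exponential in $t$.

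### 3.1 Sketch of the proof

Replace $L$ by its quadratic approximation at $\theta^\star$. The proximal iterates are then explicit and deterministic:
$$p_k=\theta^\star-\lambda^kH_\lambda^{-k}\theta^\star.$$
The proof, given in Appendix B, has three steps.

- A scalar inequality bounds the distance from $p_t$ to $\theta^\star$ by $O(\lambda^s)$.
- The $p_k$ satisfy the empirical proximal equations up to a defect. This defect is a Taylor remainder plus an average of independent centered vectors.
- The distance from $\hat\theta_t$ to $p_t$ is at most six times the total defect. To see this, we sum an energy inequality up to the index where the distance is largest, and apply self-concordance at that index only.

The exponent $2$ in $\bar s$ comes from the Taylor remainder. The first iterate has an error of order at least $\lambda$, and the nonlinearity turns it into a perturbation of order $\lambda^2$. This perturbation need not be smooth, so later steps need not remove it.

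## 4 A Synthetic Task with Saturation

**Settings.** Fix $\alpha>1$ and let $f(u)=1/(1+e^{-u})$. Inputs are pairs $x=(i,j)\in\{1,2\}\times\{1,2,\dots\}$ with independent coordinates, whose laws are
$$\mathbb P(i)=\frac q{i\,f'(i)},\qquad \mathbb P(j)=\pi_j\propto\frac1{j\log^2(j+1)},$$
where $q>0$ is a normalizing constant. Let $(\psi_j)_{j\ge0}$ be an orthonormal basis of $\mathcal H$, and set $\theta(x)=\theta\cdot\Phi(x)$ with
$$\Phi(i,j)=i\,\psi_0+(-1)^ia_j\psi_j,\qquad a_j=(j^{-\alpha}/\pi_j)^{1/2}.$$
Labels $y\in\{-1,1\}$ satisfy $\mathbb P(y=1\mid i,j)=f(i)$. The loss is $\ell(y,u)=\log(1+e^{-yu})$.

**Theorem 2 (Saturation).** *This task satisfies Assumptions 1–5, with capacity exponent $\alpha$ and with every source exponent $r>0$. For each $t\ge3$ and $\delta\in(0,1]$ there are $c,\lambda_1>0$ such that, if $0<\lambda\le\lambda_1$ and $n\ge\lambda^{-4-1/\alpha}\log^3(1/\lambda)$, then with probability at least $1-2\delta$,*
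$$L(\hat\theta_t)-L(\theta^\star)\ge\frac{c\,\lambda^4}{\log^2(1/\lambda)}.\tag{5}$$

**Consequences.** Suppose that $s>2$, that is, $r>3/2$ and $t\ge3$. Take $\delta<1/4$, so that any two events of probability at least $1-2\delta$ intersect. Choosing first $\lambda$ small and then $n$ large, (5) contradicts (1), whatever its constants and sample threshold are.

The choice of $\lambda$ in (2) gives $n\propto\lambda^{-(2r+1)-1/\alpha}$ with $2r+1>4$, so Theorem 2 applies for large $n$. The excess risk claimed in (2) is $O(\lambda^{2r+1})$, which contradicts (5) as well.

## 5 Conclusion

The bound (1) holds for all GSC problems exactly when $\min\{r+1/2,t\}\le2$, and in that range it follows from a direct stability argument. Beyond it, a source condition on $\theta^\star$ does not control the error created by the nonlinearity. The counterexample is a worst case, and particular tasks may still benefit from more than two steps. It would be useful to find natural conditions on the third derivative of the risk under which they do.

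# Appendix

## A Notation and basic results on GSC losses

Write $\kappa=\kappa_\lambda$, $\hat H=\nabla^2\hat L(\theta^\star)$, $\hat H_\lambda=\hat H+\lambda I$ and $a\wedge b=\min\{a,b\}$. Set
$$\|h\|_H=\|H^{1/2}h\|,\qquad\|h\|_\lambda=\|H_\lambda^{1/2}h\|,\qquad\|h\|_*=\|H_\lambda^{-1/2}h\|.$$
The seminorm $\tau(h)=\sup_z\sup_{g\in\phi(z)}|g\cdot h|$ satisfies $\tau(h)\le R\|h\|$ and $\tau(h)\le\kappa\|h\|_\lambda$.

By Assumption 1, the function $F(u)=\nabla^2\ell_z(\theta+uh)[h',h']$ satisfies $|F'|\le\tau(h)F$. Grönwall's inequality gives
$$e^{-\tau(h)}\nabla^2\ell_z(\theta)\preceq\nabla^2\ell_z(\theta+h)\preceq e^{\tau(h)}\nabla^2\ell_z(\theta).\tag{6}$$
Together with Assumption 2, this bounds $\ell_z$, $\nabla\ell_z$ and $\operatorname{Tr}\nabla^2\ell_z$ on bounded sets, uniformly in $z$. Hence $B$ is finite, we may differentiate twice under the expectation, and (6) also holds for $L$ and $\hat L$.

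Let $\Gamma(b)=\nabla L(\theta^\star+b)-Hb$ be the Taylor remainder of the gradient. Note that $\Gamma(0)=0$.

**Lemma 1 (Taylor bounds).** *If $\tau(h)\le1$, then*
$$\tfrac13\|h\|_H^2\le L(\theta^\star+h)-L(\theta^\star)\le\|h\|_H^2.\tag{7}$$
*If $\omega:=R\max\{\|b\|,\|b'\|\}\le1$, then*
$$\|\Gamma(b)-\Gamma(b')\|_*\le2\omega\,\|b-b'\|_\lambda.\tag{8}$$

*Proof.* The excess risk in (7) equals $\int_0^1(1-u)\nabla^2L(\theta^\star+uh)[h,h]\,du$. Apply (6), using $\int_0^1(1-u)e^{-u}du=1/e$ and $\int_0^1(1-u)e^udu=e-2$.

Next, $\Gamma(b)-\Gamma(b')=(A-H)(b-b')$, where $A$ is the average of $\nabla^2L$ on the segment from $\theta^\star+b'$ to $\theta^\star+b$. By (6), $-2\omega H\preceq A-H\preceq2\omega H$. So $H_\lambda^{-1/2}(A-H)H_\lambda^{-1/2}$ has norm at most $2\omega$. ∎

## B Proof of Theorem 1

### B.1 Comparison with a deterministic sequence

**Proposition 1 (Comparison).** *Let Assumptions 1–3 hold, let $\lambda\in(0,1]$ and let $n\ge N(\lambda)$. Let $b_0=-\theta^\star$, let $b_1,\dots,b_t\in\mathcal H$ be deterministic, and put*
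$$\Delta=\sum_{k=1}^t\big\|\nabla L(\theta^\star+b_k)+\lambda(b_k-b_{k-1})\big\|_*,\qquad\varepsilon=7t\sqrt{\frac{\mathsf{df}_\lambda\Lambda}n}.$$
*Suppose that $\Delta$ and $\|b_1\|_\lambda,\dots,\|b_t\|_\lambda$ are at most $c_0\sqrt\lambda$. Then, with probability at least $1-2\delta$,*
$$\|\hat\theta_t-\theta^\star-b_t\|_\lambda\le6(\Delta+\varepsilon)\qquad\text{and}\qquad\tau(\hat\theta_t-\theta^\star)\le1.$$

*Proof.* Put $p_k=\theta^\star+b_k$ and $d_k=\hat\theta_k-p_k$, so that $d_0=0$. For $k\ge1$ we have $\|b_k\|\le c_0$, hence $\tau(b_k)\le1/24$.

**The defect.** The points $p_k$ are deterministic. By Bernstein's inequalities (Lemma 2 in Appendix D) and a union bound, with probability at least $1-2\delta$,
$$\hat H_\lambda\succeq\tfrac12H_\lambda\qquad\text{and}\qquad\|\nabla\hat L(p_k)-\nabla L(p_k)\|_*\le\varepsilon/t\quad(1\le k\le t).$$
We work on this event. The vectors $\eta_k=\nabla\hat L(p_k)+\lambda(p_k-p_{k-1})$ then satisfy
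$$\hat\Delta:=\sum_{k=1}^t\|\eta_k\|_*\le\Delta+\varepsilon.$$
We have $\kappa\Delta\le Rc_0\le1/24$, and $\kappa\varepsilon\le1/24$ because $n\ge N(\lambda)$. Thus $\kappa\hat\Delta\le1/12$.

**The energy inequality.** Subtracting the definition of $\eta_k$ from the optimality condition $\nabla\hat L(\hat\theta_k)+\lambda(\hat\theta_k-\hat\theta_{k-1})=0$ gives
$$\nabla\hat L(\hat\theta_k)-\nabla\hat L(p_k)+\lambda(d_k-d_{k-1})=-\eta_k.$$
Let $D_k=(\nabla\hat L(\hat\theta_k)-\nabla\hat L(p_k))\cdot d_k$, which is nonnegative by convexity. Taking the inner product with $d_k$ yields
$$D_k+\frac\lambda2\big(\|d_k\|^2-\|d_{k-1}\|^2\big)\le\|\eta_k\|_*\|d_k\|_\lambda.$$
Choose $m\in\{1,\dots,t\}$ maximizing $\|d_m\|_\lambda$, and call the maximum $M$. Summing over $k\le m$ gives
$$D_m+\frac\lambda2\|d_m\|^2\le\hat\Delta\,M.\tag{9}$$

**Localization.** Let $\beta=\min\{1,1/(2\kappa M)\}$. For $0\le u\le\beta$ we have $\tau(b_m+ud_m)\le1$, so by (6),
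$$D_m=\int_0^1\nabla^2\hat L(p_m+ud_m)[d_m,d_m]\,du\ge\frac\beta e\,d_m\cdot\hat Hd_m.$$
Since $\beta/e\le1/2$, the left side of (9) is at least $\frac\beta e\,d_m\cdot\hat H_\lambda d_m\ge\frac\beta{2e}M^2$. Hence $\beta M\le2e\hat\Delta$.

If $\beta<1$, this would give $1/2=\kappa\beta M\le2e/12<1/2$. So $\beta=1$. It follows that $M\le6\hat\Delta$ and $\tau(\hat\theta_t-\theta^\star)\le\tau(b_t)+\kappa M\le1$. ∎

### B.2 Rates for the estimator

Take $b_k=-\lambda^kH_\lambda^{-k}\theta^\star$. Then $Hb_k+\lambda(b_k-b_{k-1})=0$, so $\Delta=\sum_{k=1}^t\|\Gamma(b_k)\|_*$.

**Bounding the bias.** The spectrum of $H$ lies in $[0,B]$. For $\gamma\in\{0,1/2\}$ and $k\ge1$, the source condition gives
$$\|H_\lambda^\gamma b_k\|\le\|v\|\sup_{0\le\sigma\le B}\lambda^k(\sigma+\lambda)^{r+\gamma-k}\le V\lambda^{(r+\gamma)\wedge k},\tag{10}$$
because $\lambda\le\sigma+\lambda\le2B$. For $\lambda\le\lambda_0$, this implies $\|b_k\|_\lambda\le V\lambda^{r\wedge\frac12}\sqrt\lambda\le c_0\sqrt\lambda$, and in particular $R\|b_k\|\le1$.

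**Bounding the remainder.** By (8) with $b'=0$, and then (10),
$$\Delta\le2R\sum_{k=1}^t\|b_k\|\,\|b_k\|_\lambda\le2tRV^2\lambda^{(r\wedge1)+((r+\frac12)\wedge1)}\le2tRV^2\lambda^{(r+\frac12)\wedge2}.$$
The last step holds because the middle exponent is at least $r+1/2$ when $r\le1$, and equals $2$ when $r\ge1$. For $\lambda\le\lambda_0$ we get $\Delta\le c_0\sqrt\lambda$.

**Conclusion.** Proposition 1 applies. With probability at least $1-2\delta$, we have $\tau(\hat\theta_t-\theta^\star)\le1$ and
$$\|\hat\theta_t-\theta^\star\|_\lambda\le V\lambda^s+12tRV^2\lambda^{(r+\frac12)\wedge2}+6\varepsilon\le W\lambda^{\bar s}+6\varepsilon.$$
By (7), the excess risk is at most $2W^2\lambda^{2\bar s}+72\varepsilon^2$, which is (3).

Under Assumption 5, $N(\lambda)=O(\lambda^{-1-1/\alpha})$ as $\lambda\to0$. The stated choice of $\lambda$ means that $n=(K/\lambda)^{2\bar s+1/\alpha}$, and $2\bar s>1$. So $\lambda\le\lambda_0$ and $n\ge N(\lambda)$ for all large $n$, and substituting in (3) gives (4). ∎

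## C Proof of Theorem 2

In this section, implied constants may depend on $\alpha,t,\delta$, but not on $\lambda$ or $n$.

**Checking the assumptions.** Since $\alpha>1$, the $a_j$ are bounded, and so is $\Phi$. As $|f''|\le f'$, Assumptions 1 and 2 hold with $\phi(z)=\{y\Phi(x)\}$. The gradient
$$\nabla L(\theta)=\mathbb E\big[(f(\theta\cdot\Phi)-f(i))\,\Phi\big]$$
vanishes at $\theta^\star=\psi_0$, which gives Assumption 3.

The law of $i$ was chosen so that $\mathbb E[(-1)^i\,i\,f'(i)]=0$. Therefore $H=\mathbb E[f'(i)\,\Phi\otimes\Phi]$ is diagonal in the basis $(\psi_j)$, with eigenvalues
$$\sigma_0=\mathbb E[i^2f'(i)],\qquad\sigma_j=\mu\pi_ja_j^2=\mu j^{-\alpha}\quad(j\ge1),\qquad\text{where }\mu=\mathbb E f'(i).$$
Thus $\theta^\star=H^r(\sigma_0^{-r}\psi_0)$ for every $r>0$. Finally, $f'=f(1-f)$ gives $\mathbb E[\nabla\ell_z(\theta^\star)\otimes\nabla\ell_z(\theta^\star)]=H$. So $\mathsf{df}_\lambda=\sum_{j\ge0}\sigma_j/(\sigma_j+\lambda)\asymp\lambda^{-1/\alpha}$ on $(0,1]$.

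**A second-order comparison sequence.** The sequence of Appendix B.2 is now $b_k=-(\lambda/(\sigma_0+\lambda))^k\psi_0$, so both $\|b_k\|$ and $\|b_k\|_\lambda$ are $O(\lambda^k)$. Let $w=\Gamma(b_1)$. By (8), $\|w\|_*=O(\lambda^2)$. Define
$$h_0=0,\qquad h_k=-\lambda^{k-1}H_\lambda^{-k}w\quad(k\ge1).$$
Then $\|h_k\|_\lambda\le\|w\|_*=O(\lambda^2)$, and hence $\|h_k\|=O(\lambda^{3/2})$. Moreover, $Hh_k+\lambda(h_k-h_{k-1})$ equals $-w$ for $k=1$ and vanishes for $k\ge2$. By (8), the sequence $(b_k+h_k)$ therefore has total defect
$$\Delta=\|\Gamma(b_1+h_1)-\Gamma(b_1)\|_*+\sum_{k=2}^t\|\Gamma(b_k+h_k)\|_*=O(\lambda\cdot\lambda^2)+O(\lambda^{3/2}\cdot\lambda^2)=O(\lambda^3).$$

For small $\lambda$, the assumed lower bound on $n$ implies $n\ge N(\lambda)$ and $\varepsilon=O(\lambda^2\log^{-3/2}(1/\lambda))$. So Proposition 1 applies to $(b_k+h_k)$. Since $t\ge3$, we also have $\|b_t\|_\lambda=O(\lambda^3)$. With probability at least $1-2\delta$, we obtain
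$$\tau(\hat\theta_t-\theta^\star)\le1,\qquad\|\hat\theta_t-\theta^\star-h_t\|_H=O\big(\lambda^2\log^{-3/2}(1/\lambda)\big).\tag{11}$$

**Lower bound on the correction.** For $j\ge1$ and $u\in\mathbb R$,
$$\Gamma(u\psi_0)\cdot\psi_j=\pi_ja_jG(u),\qquad G(u)=\mathbb E\big[(-1)^i\big(f(i+iu)-f(i)\big)\big].$$
We have $G(0)=G'(0)=0$. Since $f''(u)/f'(u)=-\tanh(u/2)$,
$$G''(0)=q\big(\tanh\tfrac12-2\tanh1\big)\ne0.$$
Hence $G_\lambda:=G(-\lambda/(\sigma_0+\lambda))$ satisfies $|G_\lambda|\asymp\lambda^2$ as $\lambda\to0$. Using $w\cdot\psi_j=\pi_ja_jG_\lambda$ and $\pi_ja_j^2=\sigma_j/\mu$, we get
$$\|h_t\|_H^2\ge\frac{G_\lambda^2}\mu\sum_{j\ge1}\pi_j\frac{\sigma_j^2\,\lambda^{2t-2}}{(\sigma_j+\lambda)^{2t}}\ge\frac{G_\lambda^2}{9^t\mu}\sum_{j\ge1:\ \lambda\le\sigma_j\le2\lambda}\pi_j.$$
The last sum runs over $J\le j\le2^{1/\alpha}J$, where $J=(\mu/(2\lambda))^{1/\alpha}$, so it is of order $1/\log^2(1/\lambda)$.

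Thus $\|h_t\|_H$ is at least a positive constant times $\lambda^2/\log(1/\lambda)$. For small $\lambda$ this dominates the error in (11), so $\|\hat\theta_t-\theta^\star\|_H\ge\frac12\|h_t\|_H$. The lower bound in (7) now gives (5). ∎

## D Technical lemma: concentration

We use two published inequalities for independent, identically distributed variables on a separable Hilbert space.

*Vectors* ([8, Theorem 3.4], weakened to Bernstein form). If $\|X\|\le a$ and $\mathbb E\|X\|^2\le\nu^2$, then for $\Lambda>0$, with probability at least $1-2e^{-\Lambda}$,
$$\Big\|\frac1n\sum_{i=1}^nX_i-\mathbb EX\Big\|\le\nu\sqrt{\frac{2\Lambda}n}+\frac{4a\Lambda}{3n}.\tag{12}$$

*Operators* ([9, Theorem 3.1], in the form (3.9) given there, extended to Hilbert spaces as in its Section 3.2). Let $Y$ be a centered self-adjoint Hilbert–Schmidt operator with $\|Y\|\le a$ and $\|\mathbb EY^2\|\le\nu^2$. For $u>0$ with $nu^2\ge\nu^2+au/3$,
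$$\mathbb P\Big(\Big\|\frac1n\sum_{i=1}^nY_i\Big\|>u\Big)\le14\,\frac{\operatorname{Tr}\mathbb EY^2}{\nu^2}\exp\Big(-\frac{nu^2/2}{\nu^2+au/3}\Big).\tag{13}$$

**Lemma 2 (Concentration at a fixed point).** *Let $\lambda\in(0,1]$ and $n\ge N(\lambda)$.*

1. *With probability at least $1-\delta$, $\hat H_\lambda\succeq H_\lambda/2$.*
2. *For each fixed $b$ with $\|b\|_\lambda\le c_0\sqrt\lambda$, with probability at least $1-\delta/t$,*
$$\|\nabla\hat L(\theta^\star+b)-\nabla L(\theta^\star+b)\|_*\le7\sqrt{\mathsf{df}_\lambda\Lambda/n}.$$

*Proof.* Put $U=B/\lambda\ge1$, so that $n\ge10U\log(14tU/\delta)$.

**Hessian.** The operator $T=H_\lambda^{-1/2}\nabla^2\ell_z(\theta^\star)H_\lambda^{-1/2}$ satisfies $T\succeq0$, $\operatorname{Tr}T\le U$ and $\mathbb ET\preceq I$. For $Y=T-\mathbb ET$, we thus have $\|Y\|\le U$ and $\mathbb EY^2\preceq U\,\mathbb ET$. Apply (13) with $a=\nu^2=U$ and $u=1/2$. Outside an event of probability at most $14Ue^{-3n/(28U)}\le\delta$, we get $\hat H-H\succeq-H_\lambda/2$, which is the first claim.

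**Gradient.** Write $\nabla\ell_z(\theta^\star+b)=\nabla\ell_z(\theta^\star)+A_zb$, where $A_z=\int_0^1\nabla^2\ell_z(\theta^\star+ub)\,du$. The quantity $\|\nabla\ell_z(\theta^\star)\|_*^2$ has mean $\mathsf{df}_\lambda$ and is at most $U\,\mathsf{df}_1\le U\,\mathsf{df}_\lambda$.

Since $\tau(b)\le1/24$, (6) gives $0\preceq A_z\preceq\frac32\nabla^2\ell_z(\theta^\star)$. Using $A_z^2\preceq\|A_z\|A_z$, we obtain
$$\|A_zb\|_*^2\le\tfrac94\,U\,\nabla^2\ell_z(\theta^\star)[b,b].$$
The right side has mean at most $\frac94U\|b\|_\lambda^2\le\frac94Bc_0^2\le\frac94\mathsf{df}_\lambda$. It is also bounded by $\frac94UB\|b\|^2\le\frac94U\,\mathsf{df}_\lambda$.

So (12) applies to $X=H_\lambda^{-1/2}\nabla\ell_z(\theta^\star+b)$ with $\nu=\frac52\sqrt{\mathsf{df}_\lambda}$ and $a=\nu\sqrt U$. Since $n\ge U\Lambda$, the deviation is at most $(\sqrt2+\frac43)\,\nu\sqrt{\Lambda/n}\le7\sqrt{\mathsf{df}_\lambda\Lambda/n}$, except with probability $2e^{-\Lambda}=\delta/t$. ∎
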